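# Sample-Efficient Reinforcement Learning of POMDPs under Single-Policy Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Observability conditions make reinforcement learning in partially observable Markov decision processes (POMDPs) tractable, but they are imposed on the whole environment. Aliasing in a region that no good policy enters is enough to void them. We show that observability is needed only along the policy one wants to compete with.

Our algorithm runs in an arbitrary episodic environment, which may have infinitely many latent states. It competes with every policy whose states are $\alpha$-revealing among themselves, and whose emissions can be separated from all others by a linear map of norm $\beta$. The learner knows neither these states nor the map. For each fixed $\beta$, the sample complexity is $\tilde{\mathcal O}(1/(\alpha^2\varepsilon^2))$ times a polynomial in the horizon and the numbers of actions and observations. Undercomplete POMDPs are a special case with $\beta=1$. For growing $\beta$ the bound is quasi-polynomial, and we give a fully polynomial bound when the policy's states are individually identifiable and none is rarely visited. Two exponential lower bounds show that linear separation cannot be weakened to convex separation or to separation by two-step futures.

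## 1 Introduction

An agent in a partially observable environment must explore without knowing where it is. In the worst case this takes exponentially many episodes, because states with identical emissions can hide a combination lock [11]. Jin, Kakade, Krishnamurthy and Liu [10] showed that this obstacle disappears in *undercomplete* POMDPs, whose emission matrices are well conditioned and have full column rank. Their result led to a broad theory of revealing POMDPs and predictive state representations [3, 13, 14, 18].

The conditions in this theory are global. A robot that works in a well-lit corridor gets no guarantee if the building also has a dark basement. One cannot simply delete the basement from the model. The learner does not know where it is, may enter it without noticing, and may come back out at times that depend on hidden memory. In offline reinforcement learning, global coverage assumptions have been replaced by coverage of a single good policy [15]. This suggests the corresponding question for observability:

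> *Can we efficiently compete with a policy along which the environment is observable, when the rest of the environment is arbitrary?*

**Our contributions.** We answer this question affirmatively. We define observability as a property of one policy. The states compatible with its history must be distinguishable from one another, and their emissions must be linearly separable from those of the remaining states. The remaining states may be infinite in number and completely aliased with each other. Their transitions are unrestricted, including those that lead back to the policy's states.

Our main result (Theorem 3) finds a policy within $\varepsilon$ of the best observable policy. In the one-step case it uses

$$\mathrm{poly}(H,O,A,\beta)\cdot H^{2\log_2(1+\beta)}\cdot\tilde{\mathcal O}\big(1/(\alpha^2\varepsilon^2)\big)$$

episodes, where $H$ is the horizon and $O,A$ are the numbers of observations and actions. The number of states does not appear. The environment itself cannot be learned in this setting, so our algorithm does not fit a model. It searches over *certificates*, which derive the value of a policy from linear identities among measurable moments.

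When $\beta$ grows polynomially, this bound is only quasi-polynomial, and we do not know whether that loss is necessary. Our second result (Theorem 4) removes it for policies whose states are individually identifiable and visited with inverse-polynomial probability.

We also prove two lower bounds. The second shows that the one-step condition of [10] is special. Imposed on all states, one-step and two-step identifiability are both tractable [13]. Imposed only on the states of an optimal policy, the first remains tractable in the sense above, while the second requires exponentially many episodes.

### 1.1 Related work

The closest work is [10], which estimates observable operators from triples of consecutive observations. Likelihood-based algorithms extend its guarantee to multi-step revealing POMDPs [13] and to well-conditioned or B-stable predictive state representations [3, 14, 18]. The dependence on $1/(\alpha^2\varepsilon^2)$ is necessary already in revealing POMDPs [4]. Other work treats decodable POMDPs [5], quasi-polynomial running time [6], extra feedback in hindsight [7, 12], and parameter recovery [16, 19].

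All of these results restrict the entire environment or change the feedback. To our knowledge, no earlier guarantee needs observability only along the comparator. On globally revealing models our polynomial factors are worse than those of [3].

We borrow several tools. Representing a latent value function by a function of future observations is the link-function idea of Uehara et al. [17], who require it at all latent states for a class of policies. Optimistic elimination follows Jiang et al. [9], and the determinant-doubling update is the barycentric spanner construction of Awerbuch and Kleinberg [1]. The low-rank structure of past–future moments underlies spectral learning [8]. Finally, Lemma 6 is a form of the logarithmic-degree Nullstellensatz proof of the induction principle, studied by Buss and Pitassi [2]. Its use for exploration appears to be new.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbf e_i$ for a standard basis vector. The entry of a matrix $B$ in row $i$ and column $j$ is $B(i|j)$, and $\|B\|_{1\to1}=\max_j\sum_i|B(i|j)|$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

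### 2.1 Partially observable Markov decision processes

An episodic POMDP $\theta$ has horizon $H\ge2$, $A$ actions, $O$ observations, and a finite or countable state set $\mathcal S_h$ at each step. The state $s_h$ emits $o_h\sim\mathbb O_h(\cdot|s_h)$, the agent chooses $a_h$, and $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$. We write $\mathbb O_h(s)\in\mathbb R^O$ for the emission vector of $s$. Every controlled process with finite action and observation sets has this form.

The total reward is a known function $R(o_1,\dots,o_H)\in[0,1]$. Step $0$ and all steps after $H$ have a single dummy state with a fixed observation. Every action at step $0$ leads to the initial distribution.

A *history before step $h$* is a sequence $\tau=(o_0,a_0,\dots,o_{h-1},a_{h-1})$. A policy is a deterministic map $a_h=\pi(\tau,o_h)$, and $V^\pi$ is its expected reward. Given $\pi$, write $\tau\circ o=(\tau,o,\pi(\tau,o))$. Let $V^\pi(\tau,s)\in[0,1]$ be the expected total reward when $\pi$ is resumed with history $\tau$ in state $s_h=s$. This is defined for all pairs, reachable or not, and satisfies

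$$V^\pi(\tau,s)=\sum_{o,s'}\mathbb O_h(o|s)\,\mathbb T_h(s'|s,\pi(\tau,o))\,V^\pi(\tau\circ o,s').\tag{1}$$

Finally, $\mathbb M_h^m(s)$ is the law of the window $(o_h,a_h,\dots,o_{h+m-1})$ given $s_h=s$, under uniformly random actions. In particular $\mathbb M_h^1=\mathbb O_h$.

### 2.2 Probes

A *probe* is an experiment that returns a random vector of $\ell_1$-norm at most one. A *roll-in to step $h$* is a randomized rule that plays steps $0,\dots,h-1$ and computes a weight in $[-1,1]$ from them. Fix $m\ge1$. We use three kinds of probes.

**Forward probes.** Run a roll-in to step $h$, then act uniformly. Return the weight times the indicator vector of $(o_h,a_h,\dots,o_{h+m})$. The mean has the form

$$\sum_s c(s)\,\mathbb M_h^{m+1}(s),\qquad \sum_s|c(s)|\le1.\tag{2}$$

**Masked probes.** Play a whole episode and compute a weight in $[-1,1]$, by any randomized rule that never looks at $o_h$ or $o_{h+1}$. The rule may look at later observations. Return the weight times the indicator vector of $(o_h,a_h,o_{h+1})$. Given their states, the two masked observations are independent of each other and of everything the rule does. So the mean has the form

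$$\sum_{s,a,s'}c(s,a,s')\,\mathbb O_h(s)\otimes\mathbf e_a\otimes\mathbb O_{h+1}(s'),\qquad |c(s,a,s')|\le \Pr(s_h=s,a_h=a)\,\mathbb T_h(s'|s,a).\tag{3}$$

**Exchange probes** (needed only for Theorem 4). A *roll-out from step $h$* chooses $a_h,a_{h+1},\dots$ and a weight in $[-1,1]$, using only $o_{h+1},o_{h+2},\dots$ and its own randomness. Let $\mathbf 1$ denote a roll-out with weight one. For a roll-in $\rho$ followed by a roll-out $\sigma$, let $Y_h(\rho,\sigma)$ be the mean of $\mathbf e_{o_h}$ times both weights. By the Markov property,

$$Y_h(\rho,\sigma)=\sum_s p_\rho(s)f_\sigma(s)\,\mathbb O_h(s),\tag{4}$$

where $p_\rho$ depends only on $\rho$, $f_\sigma$ depends only on $\sigma$, and $f_{\mathbf 1}\equiv1$. An exchange probe uses four independent episodes to return the natural unbiased estimate of

$$\tfrac12\big[Y_h(\rho,\sigma)\otimes Y_h(\rho',\mathbf 1)-Y_h(\rho,\mathbf 1)\otimes Y_h(\rho',\sigma)\big].$$

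Each kind of probe and each step $h\in\{0,\dots,H\}$ gets its own block of coordinates. All probes then take values in one space $\mathbb R^D$, with $D\le3(H+1)(OA)^{m+1}$. We write $y_\theta(p)$ for the mean of probe $p$ in $\theta$.

## 3 Main Results

We first define the policies we compete with and show that two natural relaxations are intractable. We then give the algorithm and its guarantee.

### 3.1 Assumptions

A *corridor* for $\pi$ assigns a set $C(\tau)\subseteq\mathcal S_h$ to every history $\tau$ before each step $h$. It contains the dummy state at steps $0$ and $H+1$, and it is closed under $\pi$:

$$s\in C(\tau),\quad \mathbb O_h(o|s)>0,\quad \mathbb T_h(s'|s,\pi(\tau,o))>0\quad\Longrightarrow\quad s'\in C(\tau\circ o).\tag{5}$$

For example, $C(\tau)$ can be the support of the belief after $\tau$, taken to be empty if $\pi$ never produces $\tau$.

**Definition 1.** Let $0<\alpha\le1\le\beta$. A policy is *$(\alpha,\beta,m)$-observable* if it has a corridor such that, for every $h\in[H]$ and every history $\tau$ before step $h$:

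1. **Separation.** Some $\Pi_\tau\in\mathbb R^{O\times O}$ with $\|\Pi_\tau\|_{1\to1}\le\beta$ satisfies $\Pi_\tau\mathbb O_h(s)=\mathbb 1\{s\in C(\tau)\}\,\mathbb O_h(s)$ for all $s\in\mathcal S_h$.
2. **Revealing inside the corridor.** Some matrix $W_\tau$ with $\|W_\tau\|_{1\to1}\le1/\alpha$ satisfies $W_\tau\mathbb M_h^m(s)=\mathbf e_s$ for all $s\in C(\tau)$.

The learner knows none of $\pi$, $C$, $\Pi_\tau$ and $W_\tau$. Here are three examples.

*Globally revealing models.* If $\sigma_{\min}(\mathbb O_h)\ge\alpha_0$ and there are $S\le O$ states, take $C(\tau)=\mathcal S_h$ and $\Pi_\tau=I$. Every policy is then $(\alpha_0/\sqrt S,1,1)$-observable. Multi-step revealing POMDPs likewise have $\beta=1$.

*Noisy labels.* Suppose each state has a label in $[O]$, observed through an unknown channel $E$ that errs with probability at most $q<1/2$. Suppose each state visited by $\pi$ has a label shared with no other state of its step. The other states may share labels arbitrarily. Since $\|E^{-1}\|_{1\to1}\le1/(1-2q)$, conjugating a coordinate projection by $E$ shows that $\pi$ is $(1-2q,\frac1{1-2q},1)$-observable.

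*Identifiable states.* Call $s\in\mathcal S_h$ *$\alpha$-identifiable* if some $w_s\in\mathbb R^O$ satisfies

$$\|w_s\|_\infty\le1/\alpha,\qquad\langle w_s,\mathbb O_h(s')\rangle=\mathbb 1\{s'=s\}\quad\text{for all }s'\in\mathcal S_h.\tag{6}$$

This holds if $\mathbb O_h(s)$ is at Euclidean distance at least $\alpha$ from the span of the other emission vectors. Each step has at most $O$ identifiable states. A policy that visits only $\alpha$-identifiable states is therefore $(\alpha/O,O/\alpha,1)$-observable, with $\Pi_\tau=\sum_{s\in C(\tau)}\mathbb O_h(s)w_s^\top$.

The second condition of Definition 1 is not enough alone, even if every emission is far from every mixture of the others.

**Proposition 1.** For every algorithm, there is a POMDP with deterministic initial state and transitions, $A=2$ and $O=\mathcal O(H)$, with the following properties. Each emission vector is at $\ell_1$-distance at least $1/2$ from the convex hull of the others at its step. The algorithm needs $\Omega(2^H)$ episodes to output a $(1/4)$-optimal policy with probability $1/2$.

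Definition 1 allows $m$ steps for telling corridor states apart, but only one for separating them from the rest. This asymmetry is necessary.

**Proposition 2.** For every algorithm and every $H\equiv1\pmod4$, there is a POMDP with $A=3$, $O=\mathcal O(H)$ and $\mathcal O(H^2)$ states per step, with the following properties. For each $h$, some $W_h$ with $\|W_h\|_{1\to1}\le3$ maps $\mathbb M_h^2(s)$ to $\mathbf e_s$ if the optimal policy visits $s$, and to $0$ otherwise. The algorithm needs $2^{\Omega(H)}$ episodes to output a $(1/16)$-optimal policy with probability $1/2$.

Both propositions are proved in Appendix A.

### 3.2 Algorithm

**Definition 2.** An *$(L,N)$-certificate* is a tuple $(\pi,v,\mathcal X,\mathcal P)$. Here $\pi$ is a policy, $v\in[0,1]$ is a claimed value, $\mathcal X\subset[-1,1]^D$ is a finite set of *identities*, and $\mathcal P$ is a set of at most $N$ probes. We require that, in **every** POMDP $\theta$ with the given $H$, $A$, $O$ and $R$,

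$$v-V^\pi(\theta)\le L\,\Delta(\theta),\qquad \Delta(\theta):=\max_{x\in\mathcal X,\;p\in\mathcal P}|\langle x,y_\theta(p)\rangle|.\tag{7}$$

The certificate is *valid* in $\theta$ if $\langle x,y_\theta(p)\rangle=0$ for all $x\in\mathcal X$ and **all** probes $p$, including those outside $\mathcal P$.

The set of certificates does not depend on the true environment, so the learner can search over it. A valid certificate survives every experiment. A certificate that overstates its value is refuted by one of its own probes.

---

**Algorithm 1: Certify-and-Probe** $(m,L,N,\varepsilon,\delta)$

1. Set $\eta=\varepsilon/(6DL)$, $K=\lceil D\log_2(1/\eta)\rceil+1$ and $n=\lceil8(D+\log(KN/\delta))/\eta^2\rceil$.
2. Initialize $u_i=\eta\,\mathbf e_i$ for $i\in[D]$.
3. Call a certificate *consistent* if $|\langle x,u_i\rangle|\le\eta$ for all $x\in\mathcal X$ and $i\in[D]$. Choose a consistent $(L,N)$-certificate whose claimed value is within $\varepsilon/2$ of the supremum.
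4. Run each $p\in\mathcal P$ independently $n$ times. Write its empirical mean as $\hat y(p)=\sum_i c_i(p)\,u_i$.
5. If $|c_i(p)|>2$ for some $i$ and $p$, replace that $u_i$ by $\hat y(p)$ and return to line 3. Otherwise output $\pi$.

---

Line 3 is always feasible, since $v=0$ and $\mathcal X=\{0\}$ give a consistent certificate.

### 3.3 Theoretical guarantees

**Theorem 3.** For any $\alpha,\beta,m$ and $\varepsilon,\delta\in(0,1)$, there are parameters $L,N$ such that the following holds in every POMDP. Algorithm 1 uses at most

$$\mathrm{poly}\big(H,(OA)^m,\beta\big)\cdot H^{2\log_2(1+\beta)}\cdot\tilde{\mathcal O}\!\left(\frac1{\alpha^2\varepsilon^2}\right)$$

episodes. With probability at least $1-\delta$, its output $\hat\pi$ satisfies $V^{\hat\pi}\ge V^\pi-\varepsilon$ for every $(\alpha,\beta,m)$-observable policy $\pi$.

In particular, if a single optimal policy is observable, then $\hat\pi$ is $\varepsilon$-optimal. The three examples give the following consequences.

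- For undercomplete POMDPs we recover the main guarantee of [10], up to polynomial factors.
- For noisy labels the sample complexity is polynomial at every fixed noise rate below $1/2$, however the other states are aliased.
- For policies that visit only $\alpha$-identifiable states, it is $\mathrm{poly}(A,H)\,(O/\alpha)^{\mathcal O(\log H)}\,\tilde{\mathcal O}(1/\varepsilon^2)$.

The theorem also tolerates small leaks. It remains true if (5) is replaced by the requirement that, from each $\tau$ and $s\in C(\tau)$, the next state leaves the corridor with probability at most $\eta/2$.

The guarantee is statistical. As with the optimistic step in [10], we do not claim that line 3 can be implemented efficiently.

## 4 Results for Policies without Rare States

For identifiable states, Theorem 3 is quasi-polynomial. The same algorithm is fully polynomial when the comparator has no rarely visited states.

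**Theorem 4.** For any $\alpha,\kappa\in(0,1]$ and $\varepsilon,\delta\in(0,1)$, there are parameters $L,N$ such that the following holds in every POMDP. Algorithm 1 with $m=1$ uses at most

$$\mathrm{poly}(H,O,A,1/\alpha,1/\kappa)\cdot\tilde{\mathcal O}(1/\varepsilon^2)$$

episodes. With probability at least $1-\delta$, we have $V^{\hat\pi}\ge V^\pi-\varepsilon$ for every policy $\pi$ such that each state visited by $\pi$ is $\alpha$-identifiable and is visited by $\pi$ with probability at least $\kappa$.

Exploration remains essential here, since the uniform policy may reach these states with exponentially small probability. The optimal policy in Proposition 2 has $\kappa\ge1/H$. Theorem 4 and Proposition 2 therefore give a polynomial-versus-exponential separation between one-step and two-step identifiability. The proof is in Appendix C.

## 5 Analysis Overview

This section explains the proof of Theorem 3. The complete argument is in Appendix B.

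### 5.1 Bounding suboptimality by valid certificates

Every refutation in line 5 at least doubles the volume spanned by $u_1,\dots,u_D$. There can be only a few refutations, however many certificates exist.

**Lemma 5.** Let $L\ge1$. Algorithm 1 uses $\tilde{\mathcal O}(ND^4L^2/\varepsilon^2)$ episodes. With probability at least $1-\delta$, we have $V^{\hat\pi}\ge v-\varepsilon$ for the claimed value $v$ of every valid $(L,N)$-certificate. This also holds if validity is relaxed to $|\langle x,y_\theta(p)\rangle|\le\eta/2$.

It remains to certify the value of an observable policy with small $L$.

### 5.2 Finding identities that hold off the corridor

The usual Bellman and operator identities of the comparator are not valid. Other policies send mass outside the corridor, and that mass can return in a way no local model predicts.

We therefore *filter* observations. At step $h$ we replace $o_h$ by a symbol drawn from the signed kernel $\Pi_\tau(\cdot|o_h)$, and give that symbol to the policy. In the true environment this deletes the mass outside the corridor and leaves the rest unchanged. Two families of identities then hold under all probes: the Bellman equation holds for filtered mass, and filtered mass does not leave the corridor in the next step.

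The Bellman identities determine the policy's value, provided that inserting a single filter changes nothing. The certificate must deduce this from the second family, in environments where its filters have no probabilistic meaning.

### 5.3 Bounding the effect of a filter by binary search

Write $z_t$ for filtering at step $t$. We know that $z_0=1$ and that each $z_t(1-z_{t+1})$ is negligible. We want to conclude that $1-z_h$ is negligible.

A union bound is unavailable, because the measures involved are signed. Expanding by the first exit time multiplies up to $H$ filters and costs $\beta^H$. However, we only need to locate *some* exit, and binary search does so with logarithmically many filters.

**Lemma 6.** For $h\ge1$, there is a polynomial identity

$$z_0(1-z_h)=\sum_{t=0}^{h-1}z_t(1-z_{t+1})\prod_{i\in I_t}z_i\prod_{j\in J_t}(1-z_j),$$

where $I_t\subseteq\{0,\dots,t-1\}$, $J_t\subseteq\{t+2,\dots,h\}$ and $|I_t|+|J_t|\le\lceil\log_2h\rceil$.

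Each summand can be measured by masked probes, and each extra factor costs at most $1+\beta$. This is the source of the factor $H^{\log_2(1+\beta)}$ in $L$.

## 6 Conclusion

Observability along one policy suffices to compete with that policy, even when the environment as a whole cannot be learned. Two questions remain open. The first is whether Theorem 3 can be made jointly polynomial in $H$ and $\beta$. The second is whether it extends to policies that leave their corridor with small probability on average, rather than from every history and state.

## References

[1] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

[2] S. Buss and T. Pitassi. Good degree bounds on Nullstellensatz refutations of the induction principle. *JCSS*, 1998.

[3] F. Chen, Y. Bai and S. Mei. Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. *ICLR*, 2023.

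[4] F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai. Lower bounds for learning in revealing POMDPs. *ICML*, 2023.

[5] Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. *ICML*, 2022.

[6] N. Golowich, A. Moitra and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.

[7] J. Guo, M. Chen, H. Wang, C. Xiong, M. Wang and Y. Bai. Sample-efficient learning of POMDPs with multiple observations in hindsight. arXiv:2307.02884.

[8] D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.

[9] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[10] C. Jin, S. Kakade, A. Krishnamurthy and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*, 2020.

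[11] A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

[12] J. Lee, A. Agarwal, C. Dann and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. *ICML*, 2023.

[13] Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

[14] Q. Liu, P. Netrapalli, C. Szepesvári and C. Jin. Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.

[15] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*, 2021.

[16] S. Shaw, T. Manderson, C. Kessens and N. Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930.

[17] M. Uehara, A. Sekhari, J. Lee, N. Kallus and W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. *NeurIPS*, 2022.

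[18] W. Zhan, M. Uehara, W. Sun and J. Lee. PAC reinforcement learning for predictive state representations. *ICLR*, 2023.

[19] J. Zhang, S. Amin, J. Zhang and P. Jaillet. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575.

## Appendix A. Proof of Hardness Results

**Proof of Proposition 1.** At each step $h<H$, the state is the string $(a_1,\dots,a_{h-1})$. At step $H$ the state is *win* if the $H-1$ actions equal a secret string $b$, and *lose* otherwise. These two states emit their own symbols, and the reward is the indicator of *win*.

Let $r=12H$. Assign a vector $c(s)\in\{\pm1\}^r$ to each string $s$, so that $\langle c(s),c(s')\rangle\le r/2$ whenever $s\ne s'$. A random assignment works with positive probability, by Hoeffding's inequality and $4^He^{-r/8}<1$. The state $s$ emits $(j,c_j(s))$ with $j$ uniform in $[r]$.

The function $(j,x)\mapsto x\,c_j(s)$ is bounded by one. It has mean $1$ under $s$ and mean at most $1/2$ under every other state. This gives the claimed distance from the convex hull.

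Choose $b$ uniformly. An episode reveals only whether its action string equals $b$. The law of a policy's action string does not depend on $b$, so each policy is $(1/4)$-optimal for at most one secret. After $k$ episodes the success probability is at most $(k+1)/2^{H-1}$. ∎

**Proof of Proposition 2.** Let $r=H-1$ and fix a secret $b\in\{0,1\}^r$. The actions are $0$, $1$ and *look*.

1. **States.** The initial state is $(j,x,c)=(j,\bot,0)$, with $j$ uniform in $[r]$. All states of the form $(j,x,c)$ emit a blank symbol.
2. **Bits.** Suppose bit $a$ is played at step $t$. If $t=j$, set $x=a$. If $t>j$, $x\ne b_j$ and $a\ne b_t$, increase $c$ by one. Otherwise nothing changes.
3. **Looking.** The action *look* leads to a state that emits $(j,x)$, and then to a blank sink with no reward.
4. **Reward.** If $r$ bits are played, the last transition performs the update above and enters *lose* if $x\ne b_j$ and $c<r/4$. Otherwise it enters *win*. These states emit their own symbols, and the reward is the indicator of *win*.

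Suppose the played string is at Hamming distance $d$ from $b$. The losing values of $j$ are exactly the last $\min(d,r/4)$ mismatched positions, so the value is $1-\min(d,r/4)/r$.

The optimal policy plays $b$. Before step $H$ it visits only the states $(j,\bot,0)$ and $(j,b_j,0)$. The counter is nonzero only when $x=1-b_j$, so each of these states is the only one with its pair $(j,x)$. Take its row of $W_h$ to be $3\cdot\mathbb 1\{a_h=\textit{look},\,o_{h+1}=(j,x)\}$. At step $H$ use the indicator of *win*. These matrices have the required properties.

Consider a reference environment in which every string of bits wins with probability $3/4$ and *look* behaves as above. It does not depend on $b$. It can be coupled with the true environment until a complete string with $d<r/4$ is played. For uniform $b$, this happens within $k$ episodes with probability at most $ke^{-r/8}$.

A $(1/16)$-optimal policy must play such a string with probability at least $3/4$. By Markov's inequality, an output that is independent of $b$ has this property with probability at most $\frac43e^{-r/8}$. The success probability is therefore at most $(k+\frac43)e^{-r/8}$. ∎

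## Appendix B. Analysis of Certify-and-Probe

### B.1 Proof of Lemma 5

Initially $|\det(u_1,\dots,u_D)|=\eta^D$. A replacement multiplies this by $|c_i(p)|>2$, so the vectors remain a basis. They all have $\ell_1$-norm at most one, so the determinant never exceeds one in absolute value. Hence there are at most $K$ iterations and at most $4KNn$ episodes.

Apply Hoeffding's inequality to each of the $2^D$ sign vectors and take a union bound over the at most $KN$ estimates. With probability at least $1-\delta$, every estimate satisfies $\|\hat y(p)-y_\theta(p)\|_1\le\eta/2$. Assume this event.

Consider a certificate with claimed value $v$ that is valid in the relaxed sense. Each $u_i$ is either $\eta\,\mathbf e_i$ or an estimate of a probe mean. In both cases $|\langle x,u_i\rangle|\le\eta$ for all its identities $x$. It is thus always consistent, and the certificate chosen last claims a value of at least $v-\varepsilon/2$.

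For that last certificate, consistency and the stopping rule give

$$|\langle x,y_\theta(p)\rangle|\le\frac\eta2+\sum_i|c_i(p)|\,|\langle x,u_i\rangle|\le3D\eta$$

for all its identities and probes. By (7), $V^{\hat\pi}\ge v-\varepsilon/2-3DL\eta=v-\varepsilon$. ∎

### B.2 Proof of Lemma 6

For $r-l\ge2$ and $c=\lfloor(l+r)/2\rfloor$,

$$z_l(1-z_r)=\big[z_l(1-z_c)\big](1-z_r)+z_l\big[z_c(1-z_r)\big].$$

Start from $(l,r)=(0,h)$ and expand the brackets recursively. Each expansion adds one factor, whose index is new and lies outside the remaining interval. After at most $\lceil\log_2h\rceil$ levels, every interval $(t,t+1)$ has been reached exactly once. ∎

### B.3 Identities that depend on the history

A certificate may contain a different identity for every history. The next lemma shows that few probes suffice to test them.

**Lemma 7.** Let $\mathcal X\subset[-1,1]^D$ be finite. Consider a forward or masked probe with weight $\xi$ and indicator vector $\mathbf e$. Suppose it also selects a random $X\in\mathcal X$, using only the information allowed for its weight. Then there are at most $D$ probes, not depending on $\theta$, such that including them in $\mathcal P$ ensures

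$$\big|\mathbb E_\theta[\xi\langle X,\mathbf e\rangle]\big|\le D\,\Delta(\theta)\quad\text{for every }\theta.$$

*Proof.* Choose a basis $x_1,\dots,x_r\in\mathcal X$ of the span of $\mathcal X$ with maximum volume. By Cramer's rule, each $x\in\mathcal X$ equals $\sum_k\lambda_k(x)x_k$ with $|\lambda_k(x)|\le1$. Let $p_k$ be the given probe with its weight changed to $\xi\lambda_k(X)$. Then $\mathbb E_\theta[\xi\langle X,\mathbf e\rangle]=\sum_k\langle x_k,y_\theta(p_k)\rangle$. ∎

### B.4 Proof of Theorem 3

Let $\pi$ be $(\alpha,\beta,m)$-observable in the true environment $\theta^\star$. Put $v=V^\pi(\theta^\star)$ and $\gamma=1+\beta$. We construct a valid certificate for $(\pi,v)$ with

$$L=\frac{5AO^2H^2D\,\gamma^4\,H^{\log_2\gamma}}{\alpha},\qquad N=3H^2D.\tag{8}$$

These values do not depend on $\pi$ or $\theta^\star$, so Lemma 5 then gives the theorem.

**Step 1: value functions.** For $h\in[H]$, write a window of length $m$ as $(o,\omega')$, where $o$ is its first observation. For a history $\tau$ before step $h$, define

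$$g_\tau(o,\omega')=\sum_{\tilde o}\Pi_\tau(\tilde o|o)\sum_{s\in C(\tau)}V^\pi(\tau,s)\,W_\tau(s\,|\,\tilde o,\omega'),$$

with values computed in $\theta^\star$. At step $0$ set $\Pi_\tau=I$ and $g_\tau\equiv v$. At step $H+1$ let $g_\tau$ be the constant $R(o_1,\dots,o_H)$ determined by $\tau$. In all cases $|g_\tau|\le\beta/\alpha$.

Under uniform actions, $o$ and $\omega'$ are independent given $s_h$. Definition 1 therefore gives, in $\theta^\star$,

$$\langle g_\tau,\mathbb M_h^m(s)\rangle=\mathbb 1\{s\in C(\tau)\}\,V^\pi(\tau,s)\qquad(0\le h\le H+1,\ s\in\mathcal S_h).\tag{9}$$

**Step 2: the identities.** Write a window of length $m+1$ as $(o,a,\omega)$, and let $\bar\omega$ be its initial window of length $m$. For each history $\tau$ before a step $h\in\{0,\dots,H\}$, define a vector in the forward block of step $h$ by

$$B_\tau(o,a,\omega)=A\sum_{\tilde o}\Pi_\tau(\tilde o|o)\,\mathbb 1\{a=\pi(\tau,\tilde o)\}\,g_{\tau\circ\tilde o}(\omega)-g_\tau(\bar\omega).$$

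For each history $\tau$ before a step $t\in\{0,\dots,H-1\}$ and each pair of symbols $\tilde o,\tilde o'$, define a vector in the masked block of step $t$ by

$$E_{\tau,\tilde o,\tilde o'}(o,a,o')=\Pi_\tau(\tilde o|o)\,\mathbb 1\{a=\pi(\tau,\tilde o)\}\,(I-\Pi_{\tau\circ\tilde o})(\tilde o'|o').$$

Let $\mathcal X$ consist of all vectors $\alpha B_\tau/(2A\beta^2)$ and $E_{\tau,\tilde o,\tilde o'}/\gamma^2$. They lie in $[-1,1]^D$.

**Step 3: validity in $\theta^\star$.** By separation and (9), $\langle B_\tau,\mathbb M_h^{m+1}(s)\rangle$ equals

$$\mathbb 1\{s\in C(\tau)\}\Big[\sum_{\tilde o,s'}\mathbb O_h(\tilde o|s)\,\mathbb T_h(s'|s,\pi(\tau,\tilde o))\,\mathbb 1\{s'\in C(\tau\circ\tilde o)\}\,V^\pi(\tau\circ\tilde o,s')-V^\pi(\tau,s)\Big].$$

This vanishes for every $s$, by (5) and (1). By (2), $B_\tau$ annihilates the mean of every probe.

Similarly, the inner product of $E_{\tau,\tilde o,\tilde o'}$ with $\mathbb O_t(s)\otimes\mathbf e_a\otimes\mathbb O_{t+1}(s')$ is

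$$\mathbb 1\{s\in C(\tau)\}\,\mathbb O_t(\tilde o|s)\,\mathbb 1\{a=\pi(\tau,\tilde o)\}\,\mathbb 1\{s'\notin C(\tau\circ\tilde o)\}\,\mathbb O_{t+1}(\tilde o'|s').$$

By (5), this vanishes whenever $\mathbb T_t(s'|s,a)>0$. By (3), this vector also annihilates the mean of every probe.

If the corridor is instead left with probability at most $\eta/2$ from each history and state, the same two formulas bound all these inner products with probe means by $\eta/2$. This covers the remark after Theorem 3.

**Step 4: telescoping in an arbitrary environment.** We now verify (7). From here on $\theta$ is arbitrary, and $\Pi_\tau$ and $g_\tau$ are just fixed arrays satisfying the norm bounds above.

Let $Z_h$ be the expectation in $\theta$ of $g_\tau(o_h,a_h,\dots,o_{h+m-1})$, where $\pi$ generates the history $\tau$ before step $h$ and later actions are uniform. Then $Z_0=v$ and $Z_{H+1}=V^\pi(\theta)$. It suffices to bound $Z_{h+1}-Z_h$ for each $h\in\{0,\dots,H\}$.

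Fix $h$. For each $t\le h$, let $\Lambda_t=(\Lambda_{t,\tau})_\tau$ be a family of $O\times O$ matrices indexed by histories before step $t$. Consider the following signed experiment.

- At step $t\le h$, with recorded history $\tau$ and real observation $o_t$, branch over all symbols $\tilde o$ with weights $\Lambda_{t,\tau}(\tilde o|o_t)$. Play $\pi(\tau,\tilde o)$ and record $\tau\circ\tilde o$.
- After step $h$, act uniformly and evaluate $g$, at the recorded history, on the real window starting at $o_{h+1}$.

Let $F(\Lambda_0,\dots,\Lambda_h)$ be the weighted expectation. It is linear in each family $\Lambda_t$, and $F(I,\dots,I)=Z_{h+1}$. Hence

$$Z_{h+1}-Z_h=\big[F(I,\dots,I,\Pi)-Z_h\big]+F(I,\dots,I,I-\Pi).\tag{10}$$

The bracket in (10) is the expectation of $B_\tau(o_h,a_h,\dots,o_{h+m})$ when $\pi$ generates $\tau$ and later actions are uniform. This experiment is a forward probe. By Lemma 7, the bracket has absolute value at most

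$$\frac{2A\beta^2}{\alpha}\,D\,\Delta(\theta).\tag{11}$$

**Step 5: the effect of one filter.** The last term of (10) is zero for $h=0$, because $\Pi=I$ at step $0$. Let $h\ge1$. Extend $F$ linearly to multilinear polynomials in $z_0,\dots,z_h$: a monomial uses $\Pi$ at the steps of its variables and $I$ elsewhere. Since $\Pi=I$ at step $0$, the last term of (10) is the value of $F$ on $z_0(1-z_h)$.

By Lemma 6, this value is $\sum_{t<h}F_t$. Here $F_t$ uses $\Pi$ at the steps in $I_t\cup\{t\}$, uses $I-\Pi$ at the steps in $J_t\cup\{t+1\}$, and uses $I$ elsewhere. We realize $F_t$ by an ordinary experiment with a weight $\xi$, initially one.

- At a step in $I_t\cup J_t$, the matrix $\Lambda$ has $\|\Lambda\|_{1\to1}\le\gamma$. Given the real observation $o$, record $\tilde o$ with probability $|\Lambda(\tilde o|o)|/\gamma$ and multiply $\xi$ by the sign of that entry. With the remaining probability, set $\xi=0$ and record an arbitrary symbol.
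- At steps $t$ and $t+1$, ignore the real observations and record independent uniform symbols $\tilde o$ and $\tilde o'$.
- At the other steps up to $h$, record the real observation.
- At the end, multiply $\xi$ by $\alpha/\beta$ times the value of $g$.

Let $\tau$ be the recorded history before step $t$. Then $|\xi|\le1$ and

$$F_t=O^2\,\gamma^{|I_t|+|J_t|}\,\frac\beta\alpha\;\mathbb E_\theta\big[\xi\,E_{\tau,\tilde o,\tilde o'}(o_t,a_t,o_{t+1})\big].$$

The final window starts at step $h+1>t+1$. Thus the actions, the weight and the index $(\tau,\tilde o,\tilde o')$ are all computed without looking at $o_t$ or $o_{t+1}$, and the experiment is a masked probe. Lemma 7 gives

$$|F_t|\le O^2\,\gamma^{\lceil\log_2H\rceil}\,\frac\beta\alpha\,\gamma^2D\,\Delta(\theta)\le\frac{O^2\gamma^4H^{\log_2\gamma}}{\alpha}\,D\,\Delta(\theta).\tag{12}$$

**Step 6: summing.** Over all $h$, there are $H+1$ terms bounded by (11) and at most $H^2$ terms bounded by (12). Let $\mathcal P$ collect the at most $D$ probes that Lemma 7 supplies for each term. Then $|\mathcal P|\le N$ and $|v-V^\pi(\theta)|\le L\Delta(\theta)$, with $L$ and $N$ as in (8). ∎

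## Appendix C. Learning Policies without Rare States

We prove Theorem 4 by constructing a valid certificate with polynomial $L$ and $N$, and then applying Lemma 5. The idea is that weighting by $w_s(o_h)$ simulates a reset to the state $s$.

Let $Q$ be the joint law of states, observations and actions under $\pi$ in $\theta^\star$. Let $G_h$ be the support of $s_h$ under $Q$, so $|G_h|\le O$. Put $v=V^\pi(\theta^\star)$ and $\Pi_h=\sum_{s\in G_h}\mathbb O_h(s)w_s^\top$. For the dummy state at step $0$ take $w\equiv1$. Throughout, $Q$, $\mathbb T$, $\mathbb O$ and $w$ are fixed arrays taken from $\theta^\star$.

**The identities.** For $0\le h<H$, each pair $(s,a)$ with $Q(s_h=s,a_h=a)>0$, each $s'\in G_{h+1}$ and each symbol $\tilde o$, include the following vectors.

- **(P)** In the masked block of step $h$: $\;w_s(o_h)\,\mathbb 1\{a_h=a\}\,(I-\Pi_{h+1})(\tilde o|o_{h+1})$.
- **(T)** In the forward block of step $h$: $\;w_s(o_h)\big[A\,\mathbb 1\{a_h=a\}\,w_{s'}(o_{h+1})-\mathbb T_h(s'|s,a)\big]$.
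- **(X)** In the exchange block of step $h+1$: $\;w_{s'}\otimes w_{s'}$.

Divide them all by $2AO/\alpha^2$, so that they lie in $[-1,1]^D$.

These identities are valid in $\theta^\star$. For (P), use (3), (6) and the fact that all successors of $(s,a)$ lie in $G_{h+1}$. For (T), use (2) and (6). For (X), equations (4) and (6) show that both terms of an exchange probe contribute $p_\rho(s')p_{\rho'}(s')f_\sigma(s')$, so they cancel.

**Hybrid values.** Now let $\theta$ be arbitrary, and compute all $Y_h$ in $\theta$. We regard $\pi$ as a roll-in of weight one. Write $\approx$ for equality up to an error $\mathrm{poly}(O,A,1/\alpha,1/\kappa)\,\Delta(\theta)$, where $\mathcal P$ consists of the probes used below. Put

$$\mu_h(s)=\langle w_s,Y_h(\pi,\mathbf 1)\rangle\qquad(s\in G_h).$$

Fix a function $\varphi$ of the observations with $|\varphi|\le1$. For an event $\mathcal E$ of positive $Q$-probability, define a roll-out $\sigma_h[\mathcal E]$ as follows. It draws a fictitious prefix $(o_0,a_0,\dots,o_h)$ from $Q(\cdot|\mathcal E)$ and continues $\pi$ on the real later observations. Its weight is $\varphi$ of the combined sequence. Whenever all $\mu_h(s)$ are nonzero, define

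$$U_h=\sum_{s\in G_h}\frac{Q(s_h=s)}{\mu_h(s)}\,\big\langle w_s,Y_h(\pi,\sigma_h[s_h=s])\big\rangle.$$

Note that $U_0=\mathbb E_\theta^\pi[\varphi]$.

**Claim.** If $\mu_h\ge\kappa/2$ on $G_h$ and $\mu_{h+1}\ge\kappa/2$ on $G_{h+1}$, then $U_h\approx U_{h+1}$.

*Proof.* The roll-out $\sigma_h[s_h=s]$ is a mixture of the roll-outs $\sigma_h[s_h=s,a_h=a]$, with probabilities $Q(a_h=a|s_h=s)$. Fix one such pair $(s,a)$.

Let $\rho_{s,a}$ be the roll-in to step $h+1$ that follows $\pi$ before step $h$, plays $a$ at step $h$, and has weight $\alpha w_s(o_h)$. Let $\sigma_{s,a,s'}$ be the roll-out from step $h+1$ that draws its fictitious prefix through $a_h$ from $Q(\cdot|s_h=s,a_h=a)$, draws a fictitious $o_{h+1}\sim\mathbb O_{h+1}(s')$ independently, and continues as above.

For each $\tilde o$, consider the masked probe that runs $\pi$ followed by $\sigma_h[s_h=s,a_h=a]$, but supplies $\tilde o$ in place of $o_{h+1}$. Applying (P) to these probes and summing over $\tilde o$ gives

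$$\big\langle w_s,Y_h(\pi,\sigma_h[s_h=s,a_h=a])\big\rangle\approx\frac1\alpha\sum_{s'\in G_{h+1}}\big\langle w_{s'},Y_{h+1}(\rho_{s,a},\sigma_{s,a,s'})\big\rangle.\tag{13}$$

Applying (X) to the exchange probe of $(\rho_{s,a},\pi,\sigma_{s,a,s'})$, and dividing by $\mu_{h+1}(s')\ge\kappa/2$, gives

$$\big\langle w_{s'},Y_{h+1}(\rho_{s,a},\sigma_{s,a,s'})\big\rangle\approx\frac{\langle w_{s'},Y_{h+1}(\rho_{s,a},\mathbf 1)\rangle}{\mu_{h+1}(s')}\,\big\langle w_{s'},Y_{h+1}(\pi,\sigma_{s,a,s'})\big\rangle.\tag{14}$$

Applying (T) to the forward probe with roll-in $\pi$ gives, with no condition on $\mu$,

$$\frac1\alpha\big\langle w_{s'},Y_{h+1}(\rho_{s,a},\mathbf 1)\big\rangle\approx\mathbb T_h(s'|s,a)\,\mu_h(s).\tag{15}$$

Every inner product $\langle w,Y\rangle$ has absolute value at most $1/\alpha$. Substituting (13)–(15) into $U_h$ therefore yields

$$U_h\approx\sum_{s,a,s'}\frac{Q(s_h=s,a_h=a,s_{h+1}=s')}{\mu_{h+1}(s')}\,\big\langle w_{s'},Y_{h+1}(\pi,\sigma_{s,a,s'})\big\rangle.$$

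By the Markov property of $Q$, mixing $\sigma_{s,a,s'}$ over $(s,a)\sim Q(\cdot|s_{h+1}=s')$ produces $\sigma_{h+1}[s_{h+1}=s']$. The right side is thus $U_{h+1}$. ∎

**The denominators stay large.** We have $\mu_0=1$. Suppose $\mu_t\ge\kappa/2$ on $G_t$ for all $t\le h$. Fix $s'\in G_{h+1}$ and take $\varphi=\alpha w_{s'}(o_{h+1})$.

For this choice $U_0=\alpha\mu_{h+1}(s')$, while (15) gives $U_h\approx\alpha Q(s_{h+1}=s')$. The claim links $U_0$ to $U_h$ in $h$ steps, so

$$|\mu_{h+1}(s')-Q(s_{h+1}=s')|\le H\,P\,\Delta(\theta),$$

where $P=\mathrm{poly}(O,A,1/\alpha,1/\kappa)\ge1$ does not depend on $h$. We choose $P$ large enough that $P\Delta(\theta)$ also bounds the error in the claim. Set $L=2HP/\kappa$. If $\Delta(\theta)\le1/L$, then $\mu_{h+1}\ge\kappa/2$ on $G_{h+1}$, and the induction continues to step $H$.

**Conclusion.** If $\Delta(\theta)>1/L$, then (7) is trivial. Otherwise take $\varphi=R$. The weight of a roll-out from step $H$ depends only on its fictitious prefix, so $U_H=\mathbb E_Q[R]=v$. Also $U_0=V^\pi(\theta)$. The claim gives $|v-V^\pi(\theta)|\le HP\Delta(\theta)\le L\Delta(\theta)$.

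We used at most $OH+1$ functions $\varphi$, and $\mathrm{poly}(H,O,A)$ probes for each. None of these probes depends on $\theta$. The certificate therefore has polynomial $L$ and $N$, and Lemma 5 proves Theorem 4. ∎
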